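# Exact Convergence Domains of Relaxed Multisplitting Chaotic USAOR Methods for Classes of H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Gu, and Liu (2014) showed that multisplitting chaotic generalized USAOR methods converge for an H-matrix $I-B$ when the acceleration parameters $\alpha,\beta$ lie in $[0,1]$ and the relaxation factors lie in $(0,2/(1+\rho(|B|)))$. We replace this condition by a strictly weaker one that can be checked by linear programming. For $0\le\alpha\le1$ and an outer parameter in $(0,2)$, the new condition is exact, apart from its boundary, for the method with delays over any class defined by positive bounds on block row sums. For scalar relaxation factors it has a closed form and gives a necessary and sufficient condition over the class $\rho(|B|)<\nu$. In this case, without outer relaxation, it is exact even without delays, provided that processors may skip steps. In particular, chaotic multisplitting SSOR with factor $\phi>0$ converges on this class if and only if $\phi<2$ and $\phi\le(1+\nu)/(2\nu)$.

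## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A=I-B\in R^{n\times n},\tag{1}$$
where $B$ has zero diagonal. O'Leary and White [1] introduced multisplittings for its parallel solution, and Frommer and Mayer [2] analyzed relaxed versions. Chaotic iterations go back to Chazan and Miranker [3]. They were combined with multisplittings by Bru et al. [4], Song and Yuan [5], and Bai et al. [6], among others.

We call $(I-L_l,U_l,E_l)$, $l=1,\dots,s$, a *compatible multisplitting* if each $L_l$ is strictly lower triangular, $B=L_l+U_l$, $|B|=|L_l|+|U_l|$, and the $E_l$ are nonnegative diagonal matrices with sum $I$. Let $\Phi,\Psi$ be positive diagonal matrices and let $\alpha,\beta$ be real. One generalized unsymmetric accelerated overrelaxation (GUSAOR) step consists of two sweeps,
$$y=x+(I-\alpha\Phi L_l)^{-1}\Phi(b-Ax),\qquad F_l(x)=y+(I-\beta\Psi U_l)^{-1}\Psi(b-Ay).\tag{2}$$
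We denote the linear part of $F_l$ by $H_l$.

The main theorem of Zhang et al. [7, Theorem 11] gives convergence for an H-matrix when
$$0\le\alpha,\beta\le1,\qquad 0<\Phi_{ii},\Psi_{ii}<\frac{2}{1+\rho(|B|)}.\tag{3}$$
It is stated as an equivalence, but only sufficiency is argued there, and (3) is not necessary. A bound of the same form was obtained for SSOR by Alefeld and Varga [8] and for block multisplitting methods by Wang and Li [9].

More is known about sequential methods with one triangular splitting. Neumaier and Varga [10] found the exact SSOR threshold for H-matrices with $\rho(|B|)=\rho$. It is $2$ for $\rho\le1/2$ and $2/(1+\sqrt{2\rho-1})$ otherwise. Red-black and $p$-cyclic matrices are treated in [11, 12]. These results concern the spectrum of one matrix and do not cover multisplittings or chaotic schedules, for which we know of no exact domain for (2).

In this paper we estimate the two sweeps together and so retain the cancellation between them. This leads to a number $\Theta$ such that all three algorithms of [7] converge when $|1-\omega|+\omega\Theta<1$, where $\omega$ is the outer parameter. We then construct divergent examples which show that this condition is sharp over classes of matrices.

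*Remark 1.* For $\Phi=\phi I$ and $\Psi=\psi I$, (2) is USAOR. If also $\alpha=\beta=1$ it is USSOR, and if moreover $\phi=\psi$ it is SSOR.

Section 2 defines $\Theta$. Section 3 proves convergence, and sharpness for the algorithm with delays. Section 4 gives explicit conditions and, for scalar factors, sharpness without delays. Section 5 contains examples, and Section 6 concludes.

## 2. Notation and Preliminaries

Absolute values and inequalities are entrywise, $\rho(\cdot)$ is the spectral radius, $e=(1,\dots,1)^T$, and $e_i$ is the $i$th unit vector. The matrix $I-B$ is an H-matrix exactly when $\rho(|B|)<1$, and it is then an M-matrix if $B\ge0$. For $C\ge0$, we have $\rho(C)<t$ if and only if $Cd<td$ for some $d>0$.

Fix an $m\times m$ matrix $C=(c_{pq})\ge0$ with $\rho(C)<1$ and positive diagonal matrices $\Phi_0=\operatorname{diag}(\phi_p)$, $\Psi_0=\operatorname{diag}(\psi_p)$ of order $m$.

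**Definition 2.** The class $\mathcal A(C)$ consists of the matrices (1), of any order $n$, together with a map $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$ such that, for some $d>0$,
$$\sum_{j:\pi(j)=q}|B_{ij}|d_j\le c_{\pi(i)q}\,d_i\quad\text{for all }i,q.$$
We call $\pi(i)$ the *type* of $i$, and we use $\Phi_{ii}=\phi_{\pi(i)}$ and $\Psi_{ii}=\psi_{\pi(i)}$ in (2).

The choice $m=n$, $C=|B|$ covers any given H-matrix with any $\Phi,\Psi$. The choice $m=1$, $C=\rho$ gives scalar factors. That class contains every matrix with $\rho(|B|)<\rho$ and none with $\rho(|B|)>\rho$.

For a pair $\kappa=(\sigma,\tau)\in R^2$ put
$$f_q(\kappa)=\sigma(1-\alpha\phi_q)+\tau(1-\phi_q),\qquad f'_q(\kappa)=(\alpha\sigma+\tau)\phi_q,$$
$$u_q(\kappa)=\sigma+\tau(1-\beta\psi_q)(1-\phi_q).$$
We also put
$$a_p=(1-\phi_p)(1-\psi_p),\quad \kappa_p=((1-\psi_p)\phi_p,\psi_p),\quad \hat\kappa_p=((1-\beta\psi_p)\phi_p,\beta\psi_p).$$
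Direct calculation gives
$$f_q(\kappa_p)+f'_q(\kappa_p)=u_q(\kappa_p)+\psi_p\bigl[f_q(\hat\kappa_q)+f'_q(\hat\kappa_q)\bigr]=1-a_p.\tag{4}$$
For $w=(v,g,h)$ with $v,g,h\in R^m_+$, define
$$S_p(\kappa;w)=\sum_qc_{pq}\max\bigl\{|f_q(\kappa)|v_q+|f'_q(\kappa)|g_q,\ |u_q(\kappa)|v_q+|\tau|h_q\bigr\},\tag{5}$$
$$V_p(w)=|a_p|v_p+S_p(\kappa_p;w),\quad G_p(w)=S_p((1,0);w),\quad \hat G_p(w)=S_p(\hat\kappa_p;w).$$
These functions of $w$ are continuous, monotone, subadditive, and positively homogeneous.

**Definition 3.** The number $\Theta=\Theta(C)$ is the infimum of those $\theta$ for which some $w>0$ satisfies
$$V(w)<\theta v,\qquad G(w)<g,\qquad \hat G(w)<h.\tag{6}$$
If there is no such $\theta$, then $\Theta=\infty$. For $\omega>0$ we write $\Theta_\omega=|1-\omega|+\omega\Theta$.

Thus $\Theta_\omega<1$ means that $\Theta<1$ and $\omega<2/(1+\Theta)$. For fixed $\theta$, introducing one variable for each maximum turns (6) into a system of linear inequalities.

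**Lemma 4.** *Let $b=0$, $L=L_l$, $U=U_l$, and let $y$ and $z=H_lx$ be given by (2). Put*
$$\hat y=(1-\alpha)x+\alpha y,\quad \hat z=(1-\beta)y+\beta z,\quad \xi=L\hat y+Ux,\quad \eta=Ly+U\hat z.$$
*Write $[\kappa]_i=\sigma\xi_i+\tau\eta_i$, so that $\xi_i=[(1,0)]_i$, and set $\zeta_i=[\hat\kappa_{\pi(i)}]_i$. Then*
$$z_i=a_{\pi(i)}x_i+[\kappa_{\pi(i)}]_i,\tag{7}$$
$$[\kappa]_i=\sum_jL_{ij}\bigl(f_{\pi(j)}(\kappa)x_j+f'_{\pi(j)}(\kappa)\xi_j\bigr)+\sum_jU_{ij}\bigl(u_{\pi(j)}(\kappa)x_j+\tau\zeta_j\bigr).\tag{8}$$

*Proof.* The sweeps read $y=(I-\Phi)x+\Phi\xi$ and $z=(I-\Psi)y+\Psi\eta$. This gives (7), and also
$$\hat y=(I-\alpha\Phi)x+\alpha\Phi\xi,\qquad \hat z=(I-\beta\Psi)(I-\Phi)x+\zeta.$$
Substituting into $\sigma\xi+\tau\eta=L(\sigma\hat y+\tau y)+U(\sigma x+\tau\hat z)$ gives (8). □

## 3. A Sharp Criterion for Relaxed Multisplitting Chaotic Methods

We keep the numbers that the three algorithms have in [7]. In each of them $x^{(0)}$ is given and the $\mu_{l,k}\ge1$ are integers.

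**Algorithm 5.** For $k=0,1,\dots$, compute $x^{(k+1)}=\sum_lE_lF_l^{\mu_{l,k}}(x^{(k)})$.

*Remark 6.* We speak of Algorithm 5 *with skipping* if $\mu_{l,k}=0$ is allowed, while for each $l$ we have $\mu_{l,k}\ge1$ infinitely often.

**Algorithm 7.** For $k=0,1,\dots$, compute $x^{(k+1)}=(1-\omega)x^{(k)}+\omega\sum_lE_lF_l^{\mu_{l,k}}(x^{(k)})$.

**Definition 8.** A *schedule* consists of the numbers $\mu_{l,k}$, sets $P_k\subseteq\{1,\dots,s\}$ in which every $l$ occurs infinitely often, and integer delays $0\le r(j,k)\le k$ with $k-r(j,k)\to\infty$. It is *bounded* if the delays and the gaps between occurrences of each $l$ are bounded.

**Algorithm 9.** For $k=0,1,\dots$, put $\tilde x^{(k)}_j=x_j^{(k-r(j,k))}$ and compute
$$x^{(k+1)}=\Bigl(I-\omega\sum_{l\in P_k}E_l\Bigr)x^{(k)}+\omega\sum_{l\in P_k}E_lF_l^{\mu_{l,k}}(\tilde x^{(k)}).$$

*Remark 10.* Algorithm 7 and Algorithm 5, with or without skipping, are cases of Algorithm 9 without delays. For Algorithm 5 we take $\omega=1$. Convergence always means convergence to $A^{-1}b$ from every initial vector. Passing to errors, we take $b=0$ in all proofs.

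**Theorem 11.** *Let $A\in\mathcal A(C)$ and $\Theta_\omega(C)<1$. Then Algorithms 5, 7, and 9 are well defined and converge for every compatible multisplitting and every schedule. For Algorithms 5 and 7 without skipping, the asymptotic convergence factor is at most $\Theta_\omega$.*

*Proof.* After a diagonal similarity we may assume $d=e$. Choose $\theta>\Theta$ with $\theta_\omega:=|1-\omega|+\omega\theta<1$, so that $\theta<1$, and choose $w>0$ satisfying (6). Since $|\beta|\Psi_0Ch\le\hat G(w)<h$, we have $\rho(|\beta|\Psi|U_l|)<1$. Hence (2) is well defined.

We use the norm $\|x\|=\max_i|x_i|/v_{\pi(i)}$. Let $\|x\|\le1$ and, in the notation of Lemma 4, put
$$c=\max_i\max\{1,\ |\xi_i|/g_{\pi(i)},\ |\zeta_i|/h_{\pi(i)}\}.$$
By (8) and $|L|+|U|=|B|$, we have $|[\kappa]_i|\le cS_{\pi(i)}(\kappa;w)$. So (6) gives $|\xi_i|<cg_{\pi(i)}$ and $|\zeta_i|<ch_{\pi(i)}$ for all $i$, which forces $c=1$. Now (7) gives $\|H_l\|\le\theta$ for every $l$.

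Each step of Algorithm 5 or 7 therefore has norm at most $\theta_\omega$. Letting $\theta\downarrow\Theta$ gives the stated factor.

For Algorithm 9 let $t=\sum_{l\in P_k}(E_l)_{ii}\in[0,1]$. Since $|1-\omega t|+\omega t\theta\le1-t(1-\theta_\omega)$,
$$|x_i^{(k+1)}|/v_{\pi(i)}\le\bigl(1-t(1-\theta_\omega)\bigr)\max\{\|x^{(k)}\|,\|\tilde x^{(k)}\|\}.$$
Thus the iterates are bounded. Put $R=\limsup\|x^{(k)}\|$. Then also $\limsup\|\tilde x^{(k)}\|\le R$.

Let $t_0$ be the least positive entry of the $E_l$. At each step, either $t=0$ and component $i$ is unchanged, or $t\ge t_0$. The latter happens infinitely often. Hence $R\le(1-t_0(1-\theta_\omega))R$, and $R=0$. □

For the converse we adapt the idea of Chazan and Miranker [3] that delays can be used to select signs.

**Lemma 12.** *Let $s=n$, $E_i=e_ie_i^T$, $T=\sum_iE_iH_i$, and $0<\omega<2$. Suppose that $|T|\bar v\ge\lambda\bar v$, where $0\ne\bar v\ge0$ and $|1-\omega|+\omega\lambda>1$. Then Algorithm 9 fails to converge for a bounded schedule with $\mu_{l,k}\equiv1$.*

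*Proof.* If $T-I$ is singular, Algorithm 7 has a nonzero stationary vector. Otherwise we begin with one step of Algorithm 7 and choose $x^{(0)}$ so that $x^{(1)}-x^{(0)}=\bar v$.

For even $N$ put $\epsilon=(1-\omega)^N$ and $\Gamma=\omega(1-\epsilon)/(1-|1-\omega|)$. Fix $N$ so large that $\Lambda=(1-\epsilon/2)\Gamma\lambda>1$.

Suppose that each component $j$ has taken two values that differ by at least $R\bar v_j$. Initially this holds with $R=1$. Fix $i$. By selecting among these values through the delays, we can make $(T\tilde x)_i$ equal to either of two numbers $c\pm D$, where $2D\ge\lambda R\bar v_i$.

A step with $P_k=\{i\}$ then replaces $t=x_i-c$ by $(1-\omega)t\pm\omega D$. So $N$ such steps can replace $t$ by $\epsilon t\pm\Gamma D$, with either sign. By symmetry let $t\ge0$. We move first to $t'=\epsilon t+\Gamma D$ and then to $t''=\epsilon t'-\Gamma D$. Then
$$t'-t''\ge(2-\epsilon)\Gamma D\ge\Lambda R\bar v_i.$$

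Doing this for $i=1,\dots,n$ takes one round of $2Nn$ steps and replaces $R$ by $\Lambda R$. Each later round reads only values from the preceding round. So the schedule is bounded and the iterates are unbounded. □

**Theorem 13.** *Let $C>0$ and $0<\omega<2$. Assume that $0\le\alpha\le1$ or $\rho(|\alpha|C\Phi_0)<1$. If $\Theta_\omega(C)>1$, then there are an M-matrix $A\in\mathcal A(C)$ and a compatible multisplitting for which Algorithm 9 is undefined, or fails to converge for a bounded schedule with $\mu_{l,k}\equiv1$.*

*Proof.* **Step 1 (reductions).** If some $a_p\ge1$, take $n=1$ and $\pi(1)=p$. Algorithm 7 then multiplies the error by $1-\omega+\omega a_p\ge1$. So we may assume that all $a_p<1$.

If $\rho(|\beta|\Psi_0C)=1/t\ge1$, take $B=\begin{pmatrix}0&tC\\tC&0\end{pmatrix}$, $\pi(p)=\pi(m+p)=p$, and $L_l=0$. Then $I-\beta\Psi U_l$ is singular. So we may assume that $\rho(|\beta|\Psi_0C)<1$.

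For $0\le\alpha\le1$ there is an $\epsilon>0$ such that, for all $p,q$,
$$f'_q(\kappa_p)=[\alpha(1-a_p)+(1-\alpha)\psi_p]\phi_q\ge\epsilon\phi_q.\tag{9}$$
Suppose in this case that $\rho(\alpha C\Phi_0)=1/t_0\ge1$. Then $\alpha\Phi_0\ne I$, because $\rho(C)<1$. If (6) holds for $tC$ with $\theta=2$, then
$$2v>\epsilon tC\Phi_0g,\qquad g>tC(|I-\alpha\Phi_0|v+\alpha\Phi_0g).$$
It follows that
$$\rho\bigl(t\alpha C\Phi_0+\tfrac12\epsilon t^2C|I-\alpha\Phi_0|C\Phi_0\bigr)<1.$$
The second summand is a positive matrix, so this spectral radius exceeds $1$ at $t=t_0$, and hence for some $t<t_0$. For that $t$ we have $\Theta(tC)\ge2$, and we replace $C$ by $tC$. Thus in all cases we may assume
$$\rho(|\alpha|C\Phi_0)<1,\qquad \rho(|\beta|\Psi_0C)<1.\tag{10}$$
In particular, (2) is well defined throughout $\mathcal A(C)$.

**Step 2 (a finite truncation).** Choose $0<\lambda<\lambda_1<\lambda_2<\Theta$ with $|1-\omega|+\omega\lambda>1$, and put $\mathcal F=(V/\lambda_2,G,\hat G)$. We use a standard perturbation argument from nonlinear Perron–Frobenius theory [13].

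For $\epsilon>0$, Brouwer's theorem gives $w_\epsilon>0$ in the unit simplex with $\mathcal F(w_\epsilon)+\epsilon e=c_\epsilon w_\epsilon$. Here $c_\epsilon>1$, since otherwise (6) would hold with $\theta=\lambda_2$. A limit point as $\epsilon\downarrow0$ is a nonzero $w=(v,g,h)\ge0$ with $\mathcal F(w)\ge w$.

Put $w^0=(v,0,0)$ and $w^{k+1}=(v,G(w^k),\hat G(w^k))$. Let $(0,\Delta^k)$ be the positive part of $w-w^k$. By monotonicity and subadditivity,
$$\Delta^{k+1}\le(G,\hat G)(0,\Delta^k)\le\begin{pmatrix}|\alpha|C\Phi_0&0\\ D&|\beta|\Psi_0C\end{pmatrix}\Delta^k$$
for a fixed matrix $D\ge0$. So $\Delta^k\to0$ by (10).

This implies $v\ne0$, since $v=0$ would give $w^k=0$ for all $k$ and then $w=0$. Also $V(w^k)\ge\lambda_2v-V(0,\Delta^k)$. Hence, for some even $K\ge4$,
$$V(w^{K-1})\ge\lambda_1v.\tag{11}$$
Normalize so that $\max_pv_p=v_{q_0}=1$.

**Step 3 (the matrix and the splittings).** We use a layered de Bruijn graph. For $m=1$ it is a long cycle, the kind of example also used for sequential SSOR [10].

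Let $M\ge K+6$. The nodes are the tuples $(\ell;p_1,\dots,p_K)$ with $p_j\in\{1,\dots,m\}$ and *level* $\ell\in\{1,\dots,M\}$. Levels are read modulo $M$. Such a node has type $p_K$, and for each $q$ it has an edge of weight $c_{p_Kq}$ to $(\ell-1;p_2,\dots,p_K,q)$.

Number the nodes by increasing level and let $B$ be the weighted adjacency matrix. Then $I-B$ is an M-matrix in $\mathcal A(C)$. All edges except those leaving level $1$ lie below the diagonal. Distinct walks of length at most $K$ from one node have distinct endpoints, so they form a tree.

For every node $i$ we take $E_i=e_ie_i^T$ and assign certain edges to $L_i$. All other edges go to $U_i$. Row $i$ of $T=\sum_iE_iH_i$ is found by substituting (8) repeatedly into (7). Along any walk the substitution stops once an $L$-edge is followed by a $U$-edge, because $\tau=0$ for $\xi$.

*Case 1: $i$ has level $\ell\ge K+3$.* We claim that for any pair $\kappa$ and any subtree of depth $k\ge1$ with root $j$, the edges can be assigned so that the coefficients $t_{j'}$ of the $x_{j'}$, after $k$ substitutions into $[\kappa]_j$, satisfy
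$$\sum_{j'}|t_{j'}|v_{\pi(j')}=S_{\pi(j)}(\kappa;w^{k-1}).$$
Assign each edge leaving $j$ to $L_i$ if the first entry of the corresponding maximum in (5) is the larger one, and to $U_i$ otherwise. This proves the claim for $k=1$. For $k>1$, apply the claim for $k-1$ at each child, to $\xi$ after an $L$-edge and to $\zeta$ after a $U$-edge. The subtrees of the children are disjoint, so the choices do not conflict.

Use the claim with $j=i$, $\kappa=\kappa_{\pi(i)}$, and $k=K$. Also put all edges leaving level $\ell-K$ into $L_i$. The substitution then ends by level $\ell-K-2$ and contributes nothing further on the tree. By (11),
$$\sum_{j\text{ on levels }\ell-K,\dots,\ell}|T_{ij}|v_{\pi(j)}\ge\lambda_1v_{\pi(i)}.\tag{12}$$

*Case 2: $i$ has level $\ell\le K+2$ and type $p$.* Let $L_i$ consist of the edges leaving level $\ell$ if $\ell\ge2$, and of those leaving level $M$ if $\ell=1$. Follow the walk from $i$ whose later nodes all have type $q_0$. Apart from positive products of edge weights, the entries of row $i$ along this walk are
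$$f_{q_0}(\kappa_p),\quad f'_{q_0}(\kappa_p)\qquad\text{if }\ell\ge2,$$
$$u_{q_0}(\kappa_p),\quad \psi_pf_{q_0}(\hat\kappa_{q_0}),\quad \psi_pf'_{q_0}(\hat\kappa_{q_0})\qquad\text{if }\ell=1.$$
By (4), each list has sum $1-a_p\ne0$. So there is an $\varepsilon\in(0,1]$, independent of $i$ and $M$, such that $|T_{ij}|\ge\lambda\varepsilon$ for some node $j$ of type $q_0$. This node lies on a level below $\ell$ or on one of the levels $M-2,M-1,M$.

**Step 4 (divergence).** Choose $\chi>1$ with $\lambda_1\chi^{-K}\ge\lambda$. For a node $i$ of level $\ell$ put
$$\bar v_i=\chi^\ell v_{\pi(i)}\quad(\ell\ge K+3),\qquad \bar v_i=\varepsilon^\ell\chi^{M-2}\quad(\ell\le K+2).$$
For large $M$ we have $\bar v_i\ge\chi^\ell v_{\pi(i)}$ on all levels. In Case 1, (12) gives
$$(|T|\bar v)_i\ge\lambda_1\chi^{\ell-K}v_{\pi(i)}\ge\lambda\bar v_i.$$
In Case 2, $(|T|\bar v)_i\ge\lambda\varepsilon\cdot\varepsilon^{\ell-1}\chi^{M-2}=\lambda\bar v_i$. Lemma 12 completes the proof. □

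## 4. Explicit Convergence Conditions

We first compare the criterion with (3).

**Theorem 14.** *Let $\rho=\rho(C)$ and put*
$$\theta_1=\max_p(|1-\phi_p|+\rho\phi_p),\qquad \theta_2=\max_p(|1-\psi_p|+\rho\psi_p).$$

1. *If $0\le\alpha\phi_p,\beta\psi_p<2/(1+\rho)$ for all $p$, then $\Theta\le\theta_1\theta_2$.*
2. *For all parameters, $\Theta\ge\rho^2$. Equality holds for $\Phi_0=\Psi_0=I$ and $0\le\alpha,\beta\le1$.*

*Proof.* (1) Take $\rho'\in(\rho,1)$ so close to $\rho$ that $|1-t|+\rho't\le1$ for every $t=\alpha\phi_p$ and $t=\beta\psi_p$. Define $\theta_1',\theta_2'$ with $\rho'$ in place of $\rho$. Choose $v>0$ with $Cv<\rho'v$ and set
$$g=\rho'v,\qquad h_p=\rho'\bigl(|1-\beta\psi_p|\phi_p+\beta\psi_p\theta'_1\bigr)v_p.$$
By the triangle inequality, both entries of the maximum in (5) are at most $(|\sigma|+|\tau|\theta_1')v_q$. So
$$S_p(\kappa;w)<\rho'(|\sigma|+|\tau|\theta'_1)v_p\quad\text{for }\kappa\ne0.$$
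This gives (6) with $\theta=\theta'_1\theta'_2$. Now let $\rho'\downarrow\rho$.

(2) Let $w$ satisfy (6). Scale a nonnegative Perron vector $d$ of $C$ so that $d\le v$ and $d_p=v_p$ for some $p$. Then $g\ge Cv\ge\rho d$, and (4) gives
$$\theta d_p>|a_p|d_p+\sum_qc_{pq}\bigl(|f_q(\kappa_p)|+\rho|f'_q(\kappa_p)|\bigr)d_q\ge(|a_p|+\rho^2|1-a_p|)d_p\ge\rho^2d_p.$$
The equality statement follows from (1). □

Under (3), both $\theta_1$ and $\theta_2$ are less than $1$. Hence Theorem 11 with $C=|B|$ contains the convergence assertion of [7, Theorem 11]. Part (2) shows that no choice of parameters gives a smaller guaranteed factor than symmetric Gauss–Seidel.

For the rest of this section let $m=1$, $C=\rho\in(0,1)$, $\Phi=\phi I$, and $\Psi=\psi I$. Put $\gamma=\alpha\phi$, $\delta=\beta\psi$, and $a=(1-\phi)(1-\psi)$.

**Theorem 15.** *If $\rho\max\{|\gamma|,|\delta|\}\ge1$, then $\Theta(\rho)=\infty$. Otherwise*
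$$\begin{aligned}\Theta(\rho)=|a|+\rho\max\bigl\{&|\phi(1-\psi)(1-\gamma)+\psi(1-\phi)|+\phi|\gamma+\psi-\gamma\psi|g_*,\\ &|\phi(1-\psi)+\psi(1-\delta)(1-\phi)|+\psi h_*\bigr\},\end{aligned}\tag{13}$$
*where*
$$g_*=\rho\max\Bigl\{1,\frac{|1-\gamma|}{1-\rho|\gamma|}\Bigr\},$$
$$h_*=\rho\max\Bigl\{|\phi(1-\gamma)(1-\delta)+\delta(1-\phi)|+\phi|\gamma+\delta-\gamma\delta|g_*,\ \frac{|1-\delta||\phi+\delta-\phi\delta|}{1-\rho|\delta|}\Bigr\}.$$

*Proof.* Normalize $v=1$. The inequality $G(w)<g$ says that $g>\rho$ and $(1-\rho|\gamma|)g>\rho|1-\gamma|$. It is solvable exactly when $\rho|\gamma|<1$, and it then means $g>g_*$.

Likewise, $\hat G(w)<h$ has a positive solution exactly when $\rho|\delta|<1$. It then means that $h$ exceeds the expression for $h_*$ with $g$ in place of $g_*$. Since $V$ is continuous and monotone, $\Theta=V(1,g_*,h_*)$, which is (13). □

**Theorem 16.** *Let $\phi,\psi>0$, $0\le\alpha\le1$, $\beta\in R$, $0<\omega<2$, and $0<\nu\le1$. The following are equivalent.*

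1. *Algorithm 9 is well defined and converges for every $A$ with $\rho(|B|)<\nu$, every compatible multisplitting, and every schedule.*
2. *For all $0<\rho<\nu$, we have $\Theta(\rho)<1$ and $\omega<2/(1+\Theta(\rho))$.*

*If $\omega=1$, they are also equivalent to the following.*

3. *Statement 1 holds for Algorithm 5 with skipping.*

*Proof.* Statement 2 implies statement 1 by Theorem 11, and statement 1 implies statement 3 when $\omega=1$.

Suppose that statement 2 fails. If $a=1$, the matrix $A=1$ refutes statements 1 and 3. Otherwise the maximum in (13) is positive by (4), and it is nondecreasing in $\rho$. So $\Theta$ is strictly increasing where finite, and $\Theta_\omega(\rho)>1$ for some $\rho<\nu$. Theorem 13 then refutes statement 1.

It remains to refute statement 3 when $\omega=1$ and $\Theta(\rho)>1$. In view of the example $A=1$, we may assume $|a|<1$.

*Case 1: $\alpha=\beta=0$.* Let $(Bx)_i=\pm\rho x_{i-1}$, with indices modulo $M\ge3$, and let $E_i=e_ie_i^T$. All the $H_l$ coincide. For a suitable choice of the sign,
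$$(H_lx)_i=ax_i+t_1x_{i-1}+t_2x_{i-2},\qquad t_1,t_2\ge0,\qquad |a|+t_1+t_2=\Theta>1.$$
If $a\ge0$, then $\rho(H_l)=\Theta$ and we are done.

If $a<0$, decrease $\rho$ if necessary so that $0<1-t_1-t_2<|a|$. Update the components one at a time in the cyclic order $1,\dots,M$. The successive new values satisfy
$$X_k=aX_{k-M}+t_1X_{k-1}+t_2X_{k-2}.$$
This recurrence has the solution $\exp(kz/M)$ whenever
$$a\exp(-z)+t_1\exp(-z/M)+t_2\exp(-2z/M)=1.$$
The limiting equation $a\exp(-z)=1-t_1-t_2$ has a root with $\operatorname{Re}z>0$. By Hurwitz's theorem, so does the displayed equation for large $M$. The real or imaginary part of the corresponding solution is unbounded.

*Case 2: $(\alpha,\beta)\ne(0,0)$.* Apply Steps 1–3 of the proof of Theorem 13, with $\lambda>1$. Unless Step 1 yields an undefined method, we obtain the cycle $M\to M-1\to\dots\to1\to M$ and a matrix $T$ with diagonal entries $a$. We also call node $M$ node $0$, and we put $J=M-3$.

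By (9), $T_{i,i-2}\ne0$ for $2\le i\le K+2$. Using the same assignment for all $i\ge K+3$, we get
$$(Tx)_i=ax_i+\sum_{k=1}^{K+2}t_kx_{i-k},\qquad \sum_k|t_k|>1-|a|,\tag{14}$$
where the $t_k$ do not depend on $i$ or $M$.

Give every node $i$ two processors, each with weight $\frac12e_ie_i^T$. For $i\ne0$ both use $L_i$, and *updating* $i$ means activating both at once. At node $0$ we use two new splittings:

- The first lower triangular part consists of the edge $M\to M-1$.
- The second consists of the edge $M-1\to M-2$, together with $M\to M-1$ if $\alpha\ne0$.

By (8), both resulting rows have diagonal entry $a$ and involve only $x_M,\dots,x_{M-3}$. The coefficient of $x_J$ is $0$ in the first row. In the second it is $\rho^3\gamma f'_1(\kappa_1)\ne0$ if $\alpha\ne0$, and $\rho^3\psi\delta\phi\ne0$ if $\alpha=0$.

The subspace $W=\{x:x_{M-1}=x_{M-2}=0\}$ is invariant under steps at the nodes $0,\dots,J$. Let $\mathcal S_i$ be the closure of the semigroup of operators on $W$ generated by steps at the nodes $0,\dots,i$. For $0\le i<J$ we construct $Z_i^\pm\in\mathcal S_i$ and numbers $m_i^\pm$ such that $(Z_i^\pm x)_i=m_i^\pm x_J$. The differences $\Delta_i=m_i^+-m_i^-$ will satisfy
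$$\Delta_0>0,\qquad (1-|a|)\Delta_i=\sum_{0\le j<i}|T_{ij}|\Delta_j\quad(i\ge1).\tag{15}$$

For $i=0$, take the limits of the powers of the two single-processor steps, labeled so that $m_0^+>m_0^-$.

For $i\ge1$, apply $Z_{i-1},\dots,Z_0$ in this order and then update $i$. Call the result $Y_i^+$ if we use $Z_j^+$ when $T_{ij}\ge0$ and $Z_j^-$ otherwise. Call it $Y_i^-$ for the opposite choices. The operator $Y_i^\pm$ sets the components $0,\dots,i-1$ to fixed multiples of $x_J$ and replaces $x_i$ by
$$ax_i+(c_i\pm D_i/2)x_J,\qquad D_i=\sum_{0\le j<i}|T_{ij}|\Delta_j,$$
for some real $c_i$. For $i<J$ put
$$Z_i^\pm=\lim_{N\to\infty}(Y_i^\pm)^N\ \text{ if }a\ge0,\qquad Z_i^\pm=\lim_{N\to\infty}(Y_i^\pm Y_i^\mp)^N\ \text{ if }a<0.$$
These limits exist because $|a|<1$. In both cases $\Delta_i=|a|\Delta_i+D_i$, which is (15).

The number $\Delta_0$ and the recurrence (15) do not depend on $M$, so they define $\Delta_i$ for all $i$. The terms $\Delta_2,\Delta_4,\dots,\Delta_{K+2}$ are positive. If the sequence were bounded, then $\Sigma(z)=\sum_{i\ge K+2}\Delta_iz^i$ would be finite and positive for $0<z<1$, and
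$$(1-|a|)\Sigma(z)\ge\Sigma(z)\sum_k|t_k|z^k.$$
This contradicts (14) as $z\uparrow1$. So we can choose $M$ with $D_J=(1-|a|)\Delta_J>2$.

The operator $Y_J^\pm$ multiplies $x_J$ by $a+c_J\pm D_J/2$, and one of these two numbers has modulus greater than $1$. By continuity of the spectral radius, some finite product $\Pi$ of steps has spectral radius greater than $1$ on $W$, and hence on $R^M$. Therefore $\operatorname{tr}\Pi^N$ is unbounded in $N$.

Finally we make sure that every processor is used. Let $Q$ be a product of all $2M$ single-processor steps. Each factor has determinant $(1+a)/2\ne0$. By the Cayley–Hamilton theorem, $I$ is a linear combination of $Q,\dots,Q^M$. Hence $|\operatorname{tr}(\Pi^NQ^k)|>M$ for some $N$ and some $k\ge1$, so $\rho(\Pi^NQ^k)>1$. Repeating this product gives a divergent periodic run of Algorithm 5 with skipping. □

**Corollary 17.** *Let $\alpha=\beta=1$ and $\rho\max\{\phi,\psi\}<1$. Then*
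$$\Theta(\rho)=|a|+\rho|1-a|\max\Bigl\{|1-\phi|+\rho\phi,\ \frac{|1-\phi|}{1-\rho\phi},\ \frac{|1-\psi|}{1-\rho\psi}\Bigr\}.\tag{16}$$
*For $\alpha=\beta=\omega=1$ and any $\phi,\psi\ge1$, the statements of Theorem 16 hold if and only if*
$$(\phi-1)(\psi-1)<1,\qquad \max\{\phi,\psi\}\le\frac{1+\nu}{2\nu}.$$
*For SSOR with $\omega=1$, they hold if and only if $\phi<2$ and $\phi\le(1+\nu)/(2\nu)$.*

*Proof.* Put $X=|1-\phi|+\phi g_*$, which is the larger of the first two entries in (16), and let $Y$ be the third entry. Then $h_*=\rho|1-a|\max\{X,Y\}$, and (13) becomes
$$\Theta=|a|+\rho|1-a|\max\bigl\{X,\ (1-\rho\psi)Y+\rho\psi\max\{X,Y\}\bigr\}.$$
The outer maximum equals $\max\{X,Y\}$, which proves (16).

For $\phi,\psi\ge1$ we have $a\ge0$. Thus $\Theta<1$ means that $\Theta$ is finite, $a<1$, and $\rho\max\{X,Y\}<1$. This reduces to $a<1$ and $\phi,\psi<(1+\rho)/(2\rho)$. Requiring this for all $\rho<\nu$ gives the stated conditions. The case $\phi=\psi<1$ follows from Theorem 14. □

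*Remark 18.* USSOR in Algorithm 5 therefore converges whenever $\rho(|B|)\le\rho$ and $1\le\phi,\psi<\min\{2,(1+\rho)/(2\rho)\}$. This common upper bound cannot be raised even without skipping. For $\phi=\psi=2$ and $A=1$ we have $H_1=1$. For $\phi=1$, $\psi=(1+\rho)/(2\rho)$, $B=\rho\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and $L_1=0$, the matrix $H_1=(1-\psi)(I-\psi B)^{-1}B$ has the eigenvalue $-1$.

## 5. Numerical Examples

All values below are evaluations of the formulas above, with $\alpha=\beta=1$.

**Example 1.** Table 1 compares upper bounds on the SSOR factor.

TABLE 1: Thresholds for SSOR with $\omega=1$.

| $\rho$ | Bound (3) | Exact chaotic threshold | Sequential threshold [10] |
|---|---|---|---|
| 1/3 | 1.5000 | 2.0000 | 2.0000 |
| 1/2 | 1.3333 | 1.5000 | 2.0000 |
| 3/4 | 1.1429 | 1.1667 | 1.1716 |
| 9/10 | 1.0526 | 1.0556 | 1.0557 |

**Example 2.** Let $B$ be $1/5$ times a cyclic shift, as in [7, Example 2]. Condition (3) requires $\phi,\psi<5/3$. Every pair in Table 2 violates it. Nevertheless Algorithm 5 converges, and so do Algorithms 7 and 9 for the listed values of $\omega$. This disproves the necessity assertion of [7, Theorem 11].

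TABLE 2: Values of (16) for $\rho=1/5$.

| $(\phi,\psi)$ | $\Theta$ | Range of $\omega$ |
|---|---|---|
| $(2,1)$ | $1/3$ | $(0,3/2)$ |
| $(2,3/2)$ | $2/3$ | $(0,6/5)$ |
| $(5/2,1)$ | $3/5$ | $(0,5/4)$ |
| $(5/2,3/2)$ | $9/10$ | $(0,20/19)$ |

**Example 3.** Let $|B|$ be irreducible with a bipartite graph and spectral radius $\rho<1$. Using the two colors as types and a Perron vector as $d$, we have $A\in\mathcal A(C)$ with $C=\begin{pmatrix}0&\rho\\\rho&0\end{pmatrix}$. Take $\phi_1=\psi_1=1$ and $\phi_2=\psi_2=\phi\in[1,2)$, and put
$$v_1=g_1=h_1=1,\qquad (v_2,g_2,h_2)=\Bigl(\frac{\rho\phi}{2-\phi},\ \rho,\ \rho\phi^2\Bigr).$$
Then $(V_2,G_2,\hat G_2)=(v_2,g_2,h_2)$ and $V_1=G_1=\hat G_1=\rho^2\phi/(2-\phi)$.

If $\phi<2/(1+\rho^2)$, multiplying $(v_2,g_2,h_2)$ by a factor slightly above $1$ gives (6) with some $\theta<1$. For $\rho=0.9$ this bound is about $1.105$, compared with $1.053$ from (3).

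## 6. Conclusions

The condition $|1-\omega|+\omega\Theta<1$ guarantees convergence of all three GUSAOR algorithms and, for Algorithm 5, strictly enlarges the domain (3). For $0\le\alpha\le1$ and $0<\omega<2$, it is sharp for Algorithm 9 on every class $\mathcal A(C)$ with $C>0$. For scalar factors it gives an explicit necessary and sufficient condition, which for $\omega=1$ also applies to Algorithm 5 with skipping.

The necessity statements concern classes of matrices, and an individual system may converge outside the domain. We have not settled the boundary case $\Theta_\omega=1$ for the classes $\mathcal A(C)$, nor the full exact domain of Algorithms 5 and 7 when no processor ever skips a step.
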